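\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nf}{\mathbf{not}\,}
\newcommand{\mif}{\leftarrow}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KA}{\mathsf{KA}}
\newcommand{\Cn}{\mathsf{Cn}}
\newcommand{\bP}{\mathbf{P}^{d}}
\newcommand{\bN}{\mathbf{N}^{d}}
\newcommand{\SLGO}{\textbf{SLG($\cO$)}}
\newcommand{\op}[1]{\textsc{#1}}

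\title{A Short Correctness Proof for Query-driven Evaluation\\
of Hybrid MKNF Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\SLGO{} resolution, due to Alferes, Knorr and Swift, answers queries to Hybrid
MKNF knowledge bases by tabled evaluation with an oracle for the ontology. Their
main theorem says that, with the complete oracle, it is sound and complete for
the alternating fixpoint of the doubled knowledge base. We give a short,
self-contained proof that needs no unfounded sets, no confluence theorem, and no
result about SLG resolution. One lemma, which follows a rule down a tree, serves
both directions. The proof covers every DL-safe knowledge base, consistent or
not, every non-floundering selection function, and every order of operations.

Three points in the printed definition of the procedure have to be corrected,
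and we show by example that the theorem fails otherwise. In particular, each
goal must be put to the copy of the ontology that belongs to its vocabulary. We
read the entailment clause of the theorem in the same way, and prove that this
is equivalent to the printed clause for queries in the language of the original
knowledge base.
\end{abstract}

\section{Introduction}\label{s:intro}

Many applications need to treat some of their data as incomplete and the rest as
complete. Ontologies in description logics (DLs) serve the first purpose, and
rules with default negation serve the second. Hybrid MKNF knowledge bases
\cite{MR10} join the two, so that each component may use what the other has
derived. Their well-founded semantics \cite{KAH11} is computed bottom-up by an
alternating fixpoint.

A user with a single question should not have to compute that whole fixpoint.
Alferes, Knorr and Swift \cite{AKS} therefore introduced \SLGO{}, which adds an
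oracle for the ontology to SLG resolution \cite{CW96,Swi99}. Their main result,
Theorem~5.3,\footnote{All references to \cite{AKS} are to the arXiv version.}
states that the procedure and the fixpoint agree on every ground query.

The proof in \cite{AKS} has several layers. Unfounded sets are extended to
doubled knowledge bases and related to the fixpoint iteration. A nested
induction over that iteration then builds a favorable evaluation for each true
or false literal. Arbitrary evaluations are reached through a confluence
theorem, which is derived from the theory of SLG in \cite{CW96}. Soundness is a
further case analysis that appeals to unfounded sets again.

This paper proves the theorem from the definitions alone. The argument consists
of Proposition~\ref{p:prog} and Section~\ref{s:prop}. Sections~\ref{s:prel}
and~\ref{s:slg} recall the semantics and the procedure, the latter with three
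corrections. Section~\ref{s:printed} shows that the corrections are needed and
compares our statement with the printed one.

\subsection*{The gist of the proof}

We first write the entailments of the ontology as rules. This gives a ground
normal program $\Pi$ whose well-founded model extends the fixpoint in question.
We fix that model, and compare every forest of an arbitrary evaluation with it.

Call a rule \emph{viable} if its body has no false literal. The key lemma says
that, once a tree is completely evaluated, each viable rule for its subgoal is
represented by a supported answer. It follows that only false atoms can fail or
lose their support, which is the hard part of soundness. Applied to the final
forest, the same lemma helps to exhibit a prefixpoint of a monotone operator
whose least prefixpoint is the set of true atoms. This gives completeness. As no
particular order of operations is ever chosen, independence of the order comes
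out as a corollary.

\section{Preliminaries}\label{s:prel}

\subsection{Doubled Hybrid MKNF Knowledge Bases}

A \emph{Hybrid MKNF knowledge base} is a pair $\cK=(\cO,\cP)$. The ontology
$\cO$ is a DL knowledge base, viewed as a first-order theory with equality. The
program $\cP$ is a finite set of function-free rules
\[
H\mif A_1,\dots,A_n,\nf B_1,\dots,\nf B_m .
\]
An atom is a \emph{DL-atom} if its predicate occurs in $\cO$. As in \cite{AKS},
rules are \emph{DL-safe}: each variable occurs in a positive body atom that is
not a DL-atom. Ground instances and queries use the finitely many individual
names of $\cK$.

\begin{definition}
Take new predicates $A^d$ and $NA$ for each predicate $A$ of $\cK$. The
\emph{doubled knowledge base} is $\cK^d=(\cO,\cO^d,\cP^d)$, where $\cO^d$ is
$\cO$ with each $A$ renamed to $A^d$, and $\cP^d$ has, for each rule as above,
the two rules
\begin{align*}
H&\mif A_1,\dots,A_n,\nf B^d_1,\dots,\nf B^d_m,\\
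H^d&\mif A^d_1,\dots,A^d_n,\nf B_1,\dots,\nf B_m,\nf NH .
\end{align*}
The last literal is present only if $H$ is a DL-atom, and $NH$ is called a
\emph{marker}. The set $\KA$ of \emph{known atoms} consists of the atoms in the
ground instances of these rules.
\end{definition}

A \emph{subgoal} is an atom or the classical negation of an atom, and $\cG$ is
the finite set of ground subgoals. Each subgoal $G$ lies on one of two
\emph{sides}. It is \emph{original} if its predicate belongs to $\cK$, and then
we put $\cO_G=\cO$. Otherwise it is \emph{auxiliary}, and $\cO_G=\cO^d$.

\subsection{The Alternating Fixpoint}

The next definition collects Definitions 3.3--3.5 and 3.7 of \cite{AKS}.

\begin{definition}\label{d:gamma}
A set $X\subseteq\KA$ \emph{blocks} a ground rule of $\cP^d$ if the body
contains $\nf B$ for a non-marker $B\in X$, or contains $\nf NH$ with
$\cO\cup X\models\neg H$. Let $\Gamma(X)$ be the least $M\subseteq\KA$ that
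contains
\begin{itemize}
\item the head of each ground rule not blocked by $X$ whose positive body lies
in $M$, and
\item each $G\in\KA$ with $\cO_G\cup M\models G$.
\end{itemize}
Put $\bP_0=\emptyset$, $\bN_0=\KA$, $\bP_{n+1}=\Gamma(\bN_n)$,
$\bN_{n+1}=\Gamma(\bP_n)$, and $\bP_\omega=\bigcup_n\bP_n$,
$\bN_\omega=\bigcap_n\bN_n$.
\end{definition}

A larger set blocks more rules, so $\Gamma$ is antitone. By induction the
$\bP_n$ increase, the $\bN_n$ decrease, and $\bP_n\subseteq\bN_n$. Since $\KA$
is finite, both sequences become constant, and
\begin{equation}\label{e:limits}
\bP_\omega=\Gamma(\bN_\omega)\ \subseteq\ \bN_\omega=\Gamma(\bP_\omega).
\end{equation}
For MKNF-consistent $\cK$, the well-founded MKNF model is read off from these
two sets in \cite{AKS}. The main theorem is stated in terms of the sets
themselves and does not assume consistency.

\section{The Fixpoint as the Model of a Normal Program}\label{s:prog}

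In this section we remove the distinction between rules and ontology. For
$X\subseteq\cG$, let $X_G$ be the part of $X$ on the side of $G$, and put
\[
\Cn(X)=\{G\in\cG\mid \cO_G\cup X_G\models G\}.
\]
The operator $\Cn$ is monotone, and $X\subseteq\Cn(X)=\Cn(\Cn(X))$. If $X$
consists of atoms, then $G\in\Cn(X)$ iff $\cO_G\cup X\models G$, because the
predicates of the other side can be interpreted as full relations.

From now on we write the literal $\nf NH$ as $\nf\neg H$. A \emph{literal} is
thus a subgoal $S$ (positive) or $\nf S$ (negative), and $S$ is its
\emph{underlying subgoal}. For a body $\cB$, the sets $\cB^+$ and $\cB^-$
consist of the subgoals underlying its positive and its negative literals.

\begin{definition}
Let $\cH$ be the set of heads of the ground rules of $\cP^d$. The program $\Pi$
consists of these ground rules and of the \emph{ontology rules} $G\mif\cL$, for
all $\cL\subseteq\cH$ and $G\in\Cn(\cL)$. For $Y\subseteq\cG$, let $\gamma(Y)$
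be the least $Z\subseteq\cG$ that contains $G$ whenever $\Pi$ has a rule
$G\mif\cB$ with $\cB^+\subseteq Z$ and $\cB^-\cap Y=\emptyset$.
\end{definition}

This is the usual antitone operator of a normal program \cite{GL88,vG89}. The
program $\Pi$ serves only the proof and is never computed.

\begin{proposition}\label{p:prog}
Let $T=\Cn(\bP_\omega)$ and $U=\Cn(\bN_\omega)$. Then
\begin{itemize}
\item[(a)] $T\cap\KA=\bP_\omega$ and $U\cap\KA=\bN_\omega$;
\item[(b)] $T=\gamma(U)\subseteq U=\gamma(T)$, and $T=\Cn(T\cap\cH)$;
\item[(c)] $T\subseteq X$ whenever $\gamma(\gamma(X))\subseteq X$.
\end{itemize}
\end{proposition}

\begin{proof}
Every value $Z$ of $\gamma$ satisfies
\begin{equation}\label{e:heads}
Z=\Cn(Z\cap\cH).
\end{equation}
Indeed, the ontology rules with body $Z\cap\cH$ give $\supseteq$, and a member
of $Z\setminus\cH$ can only come from an ontology rule with body in $Z\cap\cH$.

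For $X\subseteq\KA$ put $X^*=X\cup(\Cn(X)\setminus\KA)$. We claim that
\begin{equation}\label{e:commute}
\gamma(X^*)=\Cn(\Gamma(X))=\Gamma(X)^*.
\end{equation}
Write $M=\Gamma(X)$ and $Z=\gamma(X^*)$. Definition~\ref{d:gamma} gives
$\Cn(M)\cap\KA=M$, which is the second equality. Moreover, $X$ blocks a ground
rule of $\cP^d$ exactly when $\cB^-$ meets $X^*$. Hence $\Cn(M)$ is closed under
the rules that define $Z$, and $Z\subseteq\Cn(M)$. Conversely, $Z$ is closed
under $\Cn$ by \eqref{e:heads}, so $Z\cap\KA$ satisfies both conditions that
define $M$. Thus $M\subseteq Z$ and $\Cn(M)\subseteq Z$.

By \eqref{e:limits} and \eqref{e:commute}, $T=(\bP_\omega)^*$ and
$U=(\bN_\omega)^*$. Now (a) and (b) follow from
\eqref{e:limits}--\eqref{e:commute}. For (c), equation \eqref{e:heads} gives
$(\bP_0)^*\subseteq\Cn(\emptyset)\subseteq\gamma(\gamma(X))\subseteq X$. If
$(\bP_n)^*\subseteq X$, then
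$(\bP_{n+2})^*=\gamma(\gamma((\bP_n)^*))\subseteq\gamma(\gamma(X))\subseteq X$.
For large even $n$ this says that $T\subseteq X$.
\end{proof}

\section{Tabled SLG($\cO$)-resolution}\label{s:slg}

We now recall the procedure of \cite[Section~4]{AKS}. The three corrections are
listed at the end of the section.

\begin{definition}
A \emph{node} is either \emph{fail} or has the form $A\mif D\mid E$. Its
\emph{head} $A$ is a subgoal, and its \emph{delays} $D$ and \emph{goals} $E$ are
lists of literals. The \emph{tree for} $S$ has the root $S\mif{}\mid S$ and may
be \emph{marked} as complete. A \emph{forest} is a set of trees. An
\emph{answer} is a leaf $A\mif D\mid{}$ without goals, and it is
\emph{unconditional} if $D$ is empty.
\end{definition}

Subgoals and nodes are compared up to renaming of variables. A fixed function
\emph{selects} a literal in each node that has goals, and we write that literal
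first. We assume, as usual, that it does not flounder: a negative literal is
selected only if it is ground.

\begin{definition}
A ground subgoal $G$ is \emph{successful} in a forest $\cF$ if it is the head of
an unconditional answer. It is \emph{failed} if it is an instance of a subgoal
whose tree is marked, and is the head of no answer in $\cF$. The literal $\nf G$
is successful if $G$ is failed, and failed if $G$ is successful. The
\emph{induced interpretation} $I_\cF$ is the set of successful literals, and
$I^+_\cF$ is its positive part.
\end{definition}

\begin{definition}[Operations -- 1]
The following operations extend a forest $\cF$.
\begin{enumerate}
\item \op{New Subgoal}. If the subgoal $S$ underlying the selected literal of a
non-root node has no tree, add the tree $S\mif{}\mid S$.
\item \op{Program Clause Resolution}. If $H\mif\cB$ is a rule of $\cP^d$,
renamed apart, and $\theta$ is a most general unifier (mgu) of $H$ and $S$, give
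the root for $S$ the child $(S\mif{}\mid\cB)\theta$.
\item \op{Positive Return}. Let $A\mif D\mid L,E$ be a non-root node with $L$
positive. Take an answer in the tree for $L$, and an mgu $\theta$ of its head
and $L$. Add the child $(A\mif D\mid E)\theta$ if the answer is unconditional,
and $(A\mif D,L\mid E)\theta$ if not.
\item \op{Negative Return}. Give a leaf $A\mif D\mid\nf G,E$ the child
$A\mif D\mid E$ if $G$ is failed, and the child \emph{fail} if $G$ is
successful.
\item \op{Delaying}. If $G$ is neither, give that leaf the child
$A\mif D,\nf G\mid E$.
\item \op{Simplification}. Let $A\mif D\mid{}$ be an answer and $L\in D$. Add
the child $A\mif D-L\mid{}$ if $L$ is successful, and the child \emph{fail} if
$L$ is failed.
\item \op{Oracle Resolution}. If $G$ is a ground instance of $S$,
$\cL\subseteq\cH$, and $G\in\Cn(I^+_\cF\cup\cL)$, give the root for $S$ the
child $G\mif{}\mid\cL$.
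\end{enumerate}
\end{definition}

An operation counts as \emph{applicable} only if it adds a new tree, a new mark,
or a child that the node does not have yet. The two remaining operations rely on
the following notions.

\begin{definition}\label{d:ce}
A set $\cS$ of subgoals with trees in $\cF$ is \emph{completely evaluated} if,
for each $S\in\cS$, the tree for $S$ satisfies one of these conditions.
\begin{itemize}
\item[(i)] It contains the answer $S\mif{}\mid{}$.
\item[(ii)] For each of its nodes with a selected literal, the underlying
subgoal is in $\cS$ or has a marked tree, and none of the operations 1--5 and 7
is applicable to the node.
\end{itemize}
The members of such a set are also called completely evaluated.

\emph{Support} is the least relation such that the head of an answer
$A\mif D\mid{}$ in the tree for $S$ is supported in that tree if $S$ is not
completely evaluated, or if each positive literal of $D$ is supported in some
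tree.
\end{definition}

\begin{definition}[Operations -- 2]
A forest may also be extended as follows.
\begin{enumerate}\setcounter{enumi}{7}
\item \op{Completion}. Mark the trees of a completely evaluated set.
\item \op{Answer Completion}. Given a set of answers whose heads are not
supported in their trees, give each of them the child \emph{fail}.
\end{enumerate}
An \emph{evaluation} is a sequence of forests $\cF_0,\cF_1,\dots$, each obtained
from its predecessor by an applicable operation, where $\cF_0$ consists of the
root for the query. A forest is \emph{final} if no operation is applicable.
\end{definition}

A ground subgoal is queried directly. The query $\nf A^d$, for $A^d\in\KA$, is
posed by adding the rule $q\mif\nf A^d$ to $\cP^d$ and querying $q$, a fresh
atom that we count as original. Since $q$ occurs in no body and in neither
ontology, the sequences $\bP_n$ and $\bN_n$ do not change on the other atoms.
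Sections~\ref{s:prog} and~\ref{s:prop} never use that the rules come in pairs,
so they apply to the extended program.

These definitions depart from the printed ones in three places.
\begin{itemize}
\item[(C1)] The oracle answers for $G$ from $\cO_G$ and from premises on the
side of $G$. Definition~4.8 of \cite{AKS} allows either ontology, although the
text before it asks for the appropriate one.
\item[(C2)] In Definition~\ref{d:ce}(ii), pending operations are excluded also
when the underlying subgoal has a marked tree. Definition~4.12 of \cite{AKS}
omits this, although the text after it describes the restriction.
\item[(C3)] At a non-ground root, the oracle is applied to the ground instances.
In \cite{AKS} the complete oracle is defined for ground goals only. For ground
programs there is no difference.
\end{itemize}

\section{Properties of Tabled SLG($\cO$)-resolution}\label{s:prop}

We begin with some syntactic facts, which also show that final forests exist.

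\begin{lemma}\label{l:finite}
The head of a node in the tree for $S$ is an instance of $S$. Delays, and nodes
without goals, are ground. Every evaluation is finite.
\end{lemma}

\begin{proof}
The first claim is immediate. Each variable of a non-root node occurs in one of
its positive goals. This holds for children of roots by DL-safety, and it
persists because only ground answers are returned and only ground negative
literals are selected. The second claim follows. Finally, there are finitely
many possible roots, each node has finitely many possible children, and
$2|E|+|D|$ decreases along a branch from the child of the root on.
\end{proof}

Let $T$ and $U$ be as in Proposition~\ref{p:prog}. A ground subgoal $G$ is
\emph{true} if $G\in T$ and \emph{false} if $G\notin U$. The literal $\nf G$ is
true if $G$ is false, and false if $G$ is true. As $T\subseteq U$, no literal is
both. A rule of $\Pi$ is \emph{viable} if its body has no false literal. Since
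$T=\gamma(U)$ and $U=\gamma(T)$, a rule with a true body has its head in $T$,
and a viable rule has its head in $U$.

Generate $U=\gamma(T)$ bottom-up in rounds $1,2,\dots$, and let $\rho(G)$ be the
round in which $G\in U$ first appears. The \emph{rank} of a viable rule is the
largest value of $\rho$ on its positive body, or $0$ if that is empty. Thus each
$G\in U$ heads a viable rule of rank less than $\rho(G)$.

We shall see that all forests of an evaluation have two properties.
\begin{itemize}
\item[(I1)] For each ground instance $A\mif D\mid E$ of a non-root node, $\Pi$
has a rule $A\mif\cB$ in which every body literal is true or belongs to
$D\cup E$.
\item[(I2)] Each node with the child \emph{fail} has a false ground literal
among its delays and goals.
\end{itemize}
The key lemma needs only the second. Fix an evaluation $\cF_0,\cF_1,\dots$.
Nodes are never removed, so if $\cF_n$ satisfies (I2), then so do all earlier
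forests.

\begin{lemma}\label{l:key}
Let $m\le n$, let $S$ be completely evaluated in $\cF_m$, and let $\cF_n$
satisfy \textup{(I2)}. Let $A\mif\cB$ be a viable rule whose head is an instance
of $S$. Then, in $\cF_n$, the tree for $S$ has an answer $A\mif D\mid{}$ with
$D\subseteq\cB$, and $A$ is supported in that tree.
\end{lemma}

\begin{proof}
We use induction on the rank of the rule, for all $m$, $n$ and $S$ at once. Call
a non-root node of the tree for $S$ \emph{good} if it has a ground instance
$A\mif D\mid E$ such that $D\cup E\subseteq\cB$ and each positive literal of $D$
is supported in some tree of $\cF_n$. By viability and (I2), a good node never
has the child \emph{fail}.

It suffices to find a good node without goals. Below such a node, $\cF_n$ can
only contain \op{Simplification} steps that drop delays. They end in a good
leaf, which is the required answer and supports $A$.

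If $S$ satisfies (i) of Definition~\ref{d:ce} in $\cF_m$, then $S$ is ground,
and $S\mif{}\mid{}$ is such a node. Otherwise (ii) holds, and we descend from
the root in $\cF_m$. Neither resolution operation is applicable to the root, so
it already has a child with the instance $A\mif{}\mid\cB$. This child is good.
It remains to show that a good node with goals has a good child with fewer
goals. Let $L$ be its selected literal.

If $L$ is negative, the node is not a leaf, since otherwise \op{Negative Return}
or \op{Delaying} would be applicable. Its child is not \emph{fail}, so that
child drops or delays $L$, and is good.

If $L$ is positive, let $C\in\cB$ be the corresponding ground instance of $L$.
Then $C\in U$, and $C$ heads a viable rule of smaller rank. By (ii), $L$ is
completely evaluated in some $\cF_k$ with $k\le m$. The induction hypothesis for
$(k,m)$ gives an answer with head $C$ in the tree for $L$ in $\cF_m$. For
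$(k,n)$, it shows that $C$ is supported in $\cF_n$. As \op{Positive Return} is
not applicable in $\cF_m$, the child for that answer is present. It drops or
delays $C$, and is good.
\end{proof}

A ground subgoal is \emph{called} in a forest if it is an instance of a subgoal
that has a tree. We can now prove the main theorem.

\begin{theorem}\label{t:main}
Let $\cK^d$ be a doubled DL-safe Hybrid MKNF knowledge base, and let $\cF$ be
the final forest of any evaluation as defined in Section~\ref{s:slg}. For every
$G$ called in $\cF$,
\[
G\in I_\cF\iff\cO_G\cup\bP_\omega\models G,
\qquad
\nf G\in I_\cF\iff\cO_G\cup\bN_\omega\not\models G .
\]
In particular, if the evaluation is for the ground query $L$, then
\begin{itemize}
\item for $L\in\KA$: $L\in I_\cF$ iff $L\in\bP_\omega$;
\item for $L=\nf A^d$ with $A^d\in\KA$: $L\in I_\cF$ iff $A^d\notin\bN_\omega$;
\item for $L\in\cG\setminus\KA$: $L\in I_\cF$ iff
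$\cO_L\cup\bP_\omega\models L$.
\end{itemize}
\end{theorem}

\begin{proof}
The displayed equivalences say that a called subgoal is successful iff it is
true, and failed iff it is false. They imply the three items by
Proposition~\ref{p:prog}(a), since the subgoal underlying the query is called
in $\cF$.

\medskip\noindent\textbf{(Soundness):}
Suppose that $\cF_n$ satisfies (I1) and (I2). By (I1), a successful subgoal
heads a rule with a true body, so it is true. A subgoal in $U$ heads a viable
rule, so by Lemma~\ref{l:key} it is neither failed nor the unsupported head of
an answer. Hence, in $\cF_n$,
\begin{equation}\label{e:sound}
\text{successful literals are true; failed literals and unsupported heads are
false.}
\end{equation}
The forest $\cF_0$ satisfies (I1) and (I2) vacuously. So it suffices to check
them for each non-root node added in passing from $\cF_n$ to $\cF_{n+1}$.
\begin{itemize}
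\item \emph{A child of a root.} For \op{Program Clause Resolution}, its ground
instances are rules of $\Pi$. For \op{Oracle Resolution}, \eqref{e:sound} gives
$I^+_{\cF_n}\subseteq T=\Cn(T\cap\cH)$. So $G\mif(T\cap\cH)\cup\cL$ is an
ontology rule, and it witnesses (I1).
\item \emph{Any other child except fail.} Each of its ground instances comes
from a ground instance of the parent by delaying a literal, or by dropping a
successful and hence true literal. This preserves (I1).
\item \emph{The child fail.} Either the parent has a failed and hence false
literal, or it is an answer with an unsupported and hence false head. In the
second case the rule given by (I1) is not viable, so one of the delays is false.
Thus (I2) holds.
\end{itemize}
Therefore (I1), (I2) and \eqref{e:sound} hold in every forest of the evaluation.

\medskip\noindent\textbf{(Completeness):}
No operation is applicable to $\cF$. So the set of all subgoals with trees is
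completely evaluated, all trees are marked, and the head of every answer is
supported. Moreover, each delayed literal of an answer is neither successful nor
failed, and its underlying subgoal is called. Put
\[
X=\{G\in T\mid G\text{ is successful or not called}\},
\qquad
Y=U\cup\{G\mid G\text{ heads an answer}\}.
\]

First, $\gamma(Y)\subseteq X$. To see this, let $G\mif\cB$ be a rule with
$\cB^+\subseteq X$ and $\cB^-\cap Y=\emptyset$. We must show that $G\in X$. The
body is true, so $G\in T$ and the rule is viable. If $G$ is called,
Lemma~\ref{l:key} gives an answer $G\mif D\mid{}$ with $D\subseteq\cB$. A
positive literal in $D$ would be called and in $X$, hence successful. For
$\nf C$ in $D$, the subgoal $C$ would be called and outside $Y$, hence failed.
Both are impossible, so $D$ is empty and $G$ is successful.

Second, $Y\subseteq\gamma(X)$. We have
$X\subseteq T\subseteq U=\gamma(T)\subseteq\gamma(X)$. For the heads of answers
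we use induction on the definition of support. So let $G\mif D\mid{}$ be an
answer with $D^+\subseteq\gamma(X)$. The members of $D^-$ are called and not
successful, so they lie outside $X$. Take the rule $G\mif\cB$ given by (I1). Its
other literals are true, so $\cB^+\subseteq\gamma(X)$ and
$\cB^-\cap X=\emptyset$. Hence $G\in\gamma(X)$.

Together, $\gamma(\gamma(X))\subseteq\gamma(Y)\subseteq X$, and
Proposition~\ref{p:prog}(c) yields $X=T$. So every called true subgoal is
successful. Also $Y\subseteq\gamma(T)=U$, so a called false subgoal heads no
answer, and is failed.
\end{proof}

The right-hand sides in Theorem~\ref{t:main} do not mention the evaluation,
which gives the following at once.

\begin{corollary}
Two final forests for the same query agree on the success and failure of every
ground subgoal called in both, and in particular on the query.
\end{corollary}

\section{Comparison with the Printed Definitions}\label{s:printed}

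\subsection{The Three Corrections}

Each of the next examples violates the first item of Theorem~\ref{t:main}, which
is also the first item of \cite[Theorem~5.3]{AKS}, when one correction is
omitted. The knowledge bases displayed in them are MKNF-consistent.

\begin{example}[C1]
Write $A$ for $A(a)$, and consider
\[
\cO=\{A\sqsubseteq\bot\},\qquad \cP=\{A\mif\nf p,\ \ p\mif\nf A\}.
\]
The rule for $A^d$ is always blocked, so $A^d\notin\bN_1$ and $p\in\bP_2$. But
$\cO\cup\{A\}$ is inconsistent, so the printed oracle offers the node
$A^d\mif{}\mid A$. An evaluation of $p$ can therefore begin by producing the
answers
\[
p\mif\nf A^d\mid{},\qquad A\mif\nf p^d\mid{},\qquad
A^d\mif A\mid{},\qquad p^d\mif\nf A\mid{}.
\]
While none of the four heads is successful or failed, these answers remain
supported and cannot be simplified, so no head can fail. Nor can one succeed:
$I^+_\cF\subseteq\{\neg A\}$, so every child of the four roots has a literal
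over the four atoms. Thus $p$ never becomes successful.

The premises must be separated as well. If $\cP$ is replaced by the fact
$A\mif{}$, which makes $\cK$ inconsistent, then both $A$ and $\neg A$ succeed.
Passing them to $\cO^d$ would prove $A^d$, which is not in $\bP_\omega$.
\end{example}

\begin{example}[C2]
Consider the query $p$ to
\[
\cO=\emptyset,\qquad \cP=\{p\mif\nf s,\ \ s\mif r,\ \ r\mif{}\}.
\]
Create all children of the root for $s^d$. Those from the oracle have $s^d$
among their goals, and we let the selection function choose it. Next derive the
answer for $r^d$ and mark its tree. Under the printed definition, $\{s^d\}$ is
now completely evaluated, although that answer has not been returned to
$s^d\mif{}\mid r^d$. So $s^d$ can fail and $p$ can succeed, whereas
$p\notin\bP_\omega$.
\end{example}

\begin{example}[C3]
Consider
\[
\cO=\{a\approx b\},\qquad \cP=\{r(a,b)\mif{},\ \ p\mif r(x,x)\}.
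\]
Both $r(a,a)$ and $p$ belong to $\bP_\omega$. If the oracle ignores the
non-ground root for $r(x,x)$, that root has no child, and $p$ fails.
\end{example}

\subsection{Markers and the Entailment Clause}

Two differences of wording remain. Definition~3.4 of \cite{AKS} can be read as
letting $X$ block a rule also when its marker belongs to $X$. And the last item
of \cite[Theorem~5.3]{AKS} has the same disjunction over both ontologies as the
printed oracle, where we have $\cO_L$, in line with (C1).

\begin{proposition}\label{p:readings}
\textup{(a)} The additional way of blocking changes neither $\bP_\omega$ nor
$\bN_\omega$.

\textup{(b)} Let $L\in\cG\setminus\KA$. Suppose that $L$ is original, or that
$\cO\cup\bP_\omega$ has a model in which distinct names denote distinct
elements. Then $\cO_L\cup\bP_\omega\models L$ iff
$\cO\cup\bP_\omega\models L$ or $\cO^d\cup\bP_\omega\models L$.
\end{proposition}

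\begin{proof}
Call $X\subseteq\KA$ \emph{regular} if $A^d\in X$ implies $A\in X$. In that case
a model of $\cO\cup X$ becomes a model of $\cO^d\cup X$ when each predicate
$A^d$ is interpreted like $A$, and markers as full relations. So, for
original $G$,
\begin{equation}\label{e:regular}
\cO^d\cup X\models G\ \text{ or }\ \cO^d\cup X\models G^d
\quad\text{implies}\quad \cO\cup X\models G .
\end{equation}
Let $X$ be regular. Remove from $\Gamma(X)$ each $A^d$ with $A\notin\Gamma(X)$.
The resulting regular set still satisfies both conditions of
Definition~\ref{d:gamma}. For the first, the partner of an unblocked rule for
$H^d$ is an unblocked rule for $H$. For the second, use \eqref{e:regular}. Hence
nothing was removed, and $\Gamma(X)$ is regular. So all iterates
$\Gamma^k(\emptyset)$ are regular. Under either reading, $\bP_\omega$ and
$\bN_\omega$ are the eventual even and odd iterates.

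(a) Markers head no rule and do not occur in $\cO^d$. So an iterate $X$ contains
a marker only if $\cO^d\cup X$ is inconsistent. Then $\cO\cup X\models\neg H$
for all original $H$ by \eqref{e:regular}, and every rule with a marker is
blocked already. Both readings thus give the same iterates.

(b) For original $L$, apply \eqref{e:regular} to $\bP_\omega$. For auxiliary
$L$, take the given model and reinterpret the predicate of $L$, which does not
occur in $\cO$. Use exactly the tuples listed in $\bP_\omega$ if $L$ is an atom,
and all tuples otherwise. This shows that $\cO\cup\bP_\omega\not\models L$.
\end{proof}

The conclusion of Theorem~\ref{t:main} can therefore differ from the printed one
in only one situation. The query is an auxiliary subgoal outside $\KA$, and
$\cO$, which does not mention its predicate, entails it from $\bP_\omega$
through inconsistency or equalities. Such entailments are what (C1) removes from
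the oracle.

\section{Discussion and Conclusions}\label{s:con}

\subsection{Related Work}

The procedure, the doubling, and the theorem are due to Alferes, Knorr and Swift
\cite{AKS}, and theirs is the only earlier proof of the theorem that we know.
They already regard replies of the oracle as additional rules, and their
soundness proof is also an induction along the evaluation. The program $\Pi$
applies their view of the oracle to the semantics as well. Replacing an external
source by sets of atoms that suffice for its conclusions is also the idea of
support sets \cite{EFRS14}.

Chen and Warren \cite{CW96} prove SLG resolution correct for normal programs,
including programs with function symbols, which we do not treat. The formulation
by forests is Swift's \cite{Swi99}. One could try to combine
Proposition~\ref{p:prog} with these results, but the difficulty would then
remain inside the cited proofs. Lemma~\ref{l:key} and Theorem~\ref{t:main}
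replace them in the present setting.

Closest in spirit to our invariants is the program remainder of Brass, Dix,
Freitag and Zukowski \cite{BDFZ01}. Their Theorem~24 describes the normal form of
a bottom-up rewriting system as the ground program with true body literals, and
rules with a false body literal, deleted. Properties (I1) and (I2) say that a
top-down evaluation makes only deletions of these two kinds. The description of
the well-founded model through the square of an antitone operator is Van
Gelder's \cite{vG89}, and the last step of our proof is the least-prefixpoint
principle of \cite{Tar55}.

Later work on Hybrid MKNF studies unfounded sets \cite{JLY17} and places the
alternating fixpoint in approximation fixpoint theory \cite{LY21}. It concerns
the bottom-up operators. A goal-directed implementation is described in
\cite{GAS11}.

\subsection{Conclusions}

With corrections (C1)--(C3), soundness and completeness of \SLGO{} for DL-safe
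knowledge bases follow from two local invariants, one lemma on viable rules, and
a prefixpoint argument. The proof does not depend on the description logic, on
consistency, or on the order of operations. It also shows that every
intermediate forest is sound, so an evaluation may stop as soon as its query is
successful or failed. We have not considered the results of \cite{AKS} on
partial oracles, data complexity, or $\mathcal{EL}^+$.

\end{document}
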